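# Exact Penalization in Extreme Point Pursuit: A Short Proof by Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of the exact penalization theorem of Liu, Liu, Ma, Shao and So for constant modulus (CM) problems with Lipschitz continuous objective functions. The original proof derives its error bounds set by set. We show that one chain of inequalities, which uses only the minimum distance between the points of a convex combination, covers all the exact cases. The remaining case, that of non-negative semi-orthogonal matrices, originally rests on an external theorem, and we settle it by a direct rounding argument. No constant gets worse, and those that grew with the matrix size become absolute constants. The penalty thresholds are the best possible for finite CM sets and for semi-orthogonal matrices.

**Keywords:** constant modulus optimization, exact penalization, error bound, assignment matrices, non-negative semi-orthogonal matrices

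## 1 Introduction

Binary vectors, discrete phases, semi-orthogonal matrices and assignment matrices are common constraints in signal processing and data science. Each of these sets lies on a sphere, and optimization over such a set is called constant modulus (CM) optimization. Liu, Liu, Ma, Shao and So [1] proposed a common treatment, named extreme point pursuit (EXPP). It relaxes the set to its convex hull and subtracts a multiple of the squared norm from the objective function.

Their main result, [1, Theorem 4], concerns objective functions that are merely Lipschitz continuous. It says that EXPP is exact for a list of CM sets, and that a modified EXPP is approximately exact for non-negative semi-orthogonal matrices. While the formulation is unified, the proof is not. Discrete phases call for a sector decomposition and trigonometric estimates, selection vectors for an inequality on sorted components, and assignment matrices for a rounding procedure with separate local and global analyses. For non-negative semi-orthogonal matrices, the proof invokes a theorem of Chen, He and Zhang [2].

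This note replaces all of those arguments with two elementary lemmas. The first has a one-line proof and handles every exact case. It needs no projection formula and no description of a convex hull by inequalities. The second handles non-negative semi-orthogonal matrices from scratch.

Several earlier ideas are used. Passing from an error bound to exact penalization is standard [3, 4], and the inexact variant is in [1, Lemma 6]. Averaging over a convex combination goes back at least to Marcus and Ree [5] for doubly stochastic matrices, and [1, Theorem 2(b)] uses it to obtain a square-root error bound for any CM set. Our addition is to average over *pairs* of points and use their separation, which makes the bound linear. For finite sets, the existence of some linear bound also falls under the theory of concave error bounds on polytopes [6].

For non-negative semi-orthogonal matrices, we start from the rounding of Jiang, Meng, Wen and Chen [7], which keeps a largest entry in each row and normalizes the columns. Controlling its error through the row sums is also due to [7], and [8, Lemma 3] is a row inequality close to ours. The analysis in [7] distinguishes small residuals from large ones, and the constants in [2, 7, 8] grow with the number of columns. We add a relabeling step and track a single inner product. This removes both the case distinction and the growth.

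Section 2 states the problem and the theorem. Section 3 gives the proof, and Section 4 concludes. The Appendix contains complements that the proof does not use.

### 1.1 Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. For matrices these are the trace inner product and the Frobenius norm, and $\mathbb C$ is identified with $\mathbb R^2$. A matrix $X$ has entries $x_{ij}$, columns $x_j$ and singular values $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$. The all-one vector is $\mathbf 1$, and the standard basis vectors are $e_i$. The convex hull of $\mathcal V$ is $\operatorname{conv}(\mathcal V)$, and $\operatorname{dist}(x,\mathcal V)=\inf_{v\in\mathcal V}\|x-v\|$.

## 2 Problem Statement

### 2.1 The Problem

Let $\mathcal V$ be a non-empty closed set with $\|v\|^2=C$ for all $v\in\mathcal V$. The CM problem and its EXPP formulation are

$$\min_{x\in\mathcal V} f(x), \tag{1}$$

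$$\min_{x\in\mathcal X} f(x)+\lambda h(x),\qquad h(x):=C-\|x\|^2. \tag{2}$$

The objective function in (2) differs from that in [1] only by the constant $\lambda C$. The sets studied in [1] are as follows, with $n\ge r$.

1. *Binary vectors:* $\{-1,1\}^n$.
2. *$m$-ary phase shift keying (MPSK) symbols:* $\Theta_m=\{e^{\mathrm j(2l+1)\pi/m}\mid l=0,\dots,m-1\}$, where $m\ge3$ and $\mathrm j=\sqrt{-1}$.
3. *Unit sphere:* $\{x\in\mathbb R^n\mid\|x\|=1\}$.
4. *Semi-orthogonal matrices:* $\mathcal S^{n,r}=\{X\in\mathbb R^{n\times r}\mid X^\top X=I\}$.
5. *Unit vectors:* $\{e_1,\dots,e_n\}$.
6. *Selection vectors:* $\{x\in\{0,1\}^n\mid\mathbf 1^\top x=\kappa\}$, where $\kappa\in\{1,\dots,n\}$.
7. *Partial permutation matrices:* $\{X\in\{0,1\}^{n\times r}\mid X^\top\mathbf 1=\mathbf 1,\ X\mathbf 1\le\mathbf 1\}$.
8. *Size-constrained assignment matrices:* $\{X\in\{0,1\}^{n\times r}\mid X^\top\mathbf 1=\boldsymbol\kappa,\ X\mathbf 1\le\mathbf 1\}$, where $\boldsymbol\kappa\in\{1,\dots,n\}^r$ and $\mathbf 1^\top\boldsymbol\kappa\le n$.
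9. *Non-negative semi-orthogonal matrices:* $\mathcal S_+^{n,r}=\mathcal S^{n,r}\cap\mathbb R_+^{n\times r}$.
10. *Cartesian products:* $\mathcal V_1\times\dots\times\mathcal V_p$, where each CM factor satisfies $\operatorname{dist}(x,\mathcal V_i)\le\nu_i(C_i-\|x\|^2)$ on its convex hull. As we will see, Sets 1–8 all qualify as factors.

As in [1], we take $\mathcal X=\operatorname{conv}(\mathcal V)$ except for Set 9, where

$$\mathcal X=\mathcal B_+^{n,r}:=\{X\in\mathbb R_+^{n\times r}\mid\sigma_1(X)\le1\}.$$

In every case $\mathcal V\subseteq\mathcal X$ are compact, $h\ge0$ on $\mathcal X$, and $h=0$ on $\mathcal V$.

### 2.2 The Theorem to Be Proved

The following is [1, Theorem 4] with improved constants.

**Theorem 1.** *Let $f$ be $K$-Lipschitz continuous on $\mathcal X$.*

*(a) Let $\mathcal V$ be any listed set other than Set 9, and let $\nu$ be given by the table below. If $\lambda>K\nu$, then problems (1) and (2) have the same optimal solutions.*

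*(b) Let $\mathcal V=\mathcal S_+^{n,r}$ and $\lambda>0$. Let $x^\star$ solve (1), let $\hat x$ solve (2), and let $x'$ be a point of $\mathcal V$ nearest to $\hat x$. Then*

$$\operatorname{dist}(\hat x,\mathcal V)\le\frac{5K}{\lambda},\qquad f(\hat x)\le f(x^\star)\le f(x')\le f(\hat x)+\frac{5K^2}{\lambda}.$$

| Set | $\nu$ in this note | $\nu$ in [1] |
|---|---|---|
| 1, 3, 4 | $1$ | $1$ |
| 2 | $1/\sin(\pi/m)$ | $2$ if $m=3$; $1/\sin(\pi/m)$ if $m\ge4$ |
| 5, 6 | $\sqrt2$ | $2$ |
| 7 | $\sqrt2$ | $3\sqrt r$ |
| 8 | $\sqrt2$ | $3\sqrt{\mathbf 1^\top\boldsymbol\kappa}$ |
| 10 | $\max_i\nu_i$ | $\max_i\nu_i$ |

### 2.3 Remarks

In [1], part (b) is stated by reference to the three assertions of Lemma 6 there. That lemma gives the tolerances $K/\mu$ and $K^2/\mu$ for a penalty $\mu\psi^2$, where $\psi$ is an error bound function. It is applied with $\psi=5r^{3/4}\sqrt h$, so that $\lambda=25r^{3/2}\mu$. Theorem 1(b) thus contains all three assertions, with $25r^{3/2}$ reduced to $5$. Appendix B shows that this factor cannot be reduced to $1$.

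## 3 Exact Penalization by Separation and Relabeling

We begin with a motivating example. The proof of Theorem 1 occupies Sections 3.2–3.5.

### 3.1 Example: Two Points

Let $\mathcal V=\{u,v\}$ with $\|u-v\|=\delta$, and let $x=(1-t)u+tv$ with $0\le t\le1/2$. Then $\operatorname{dist}(x,\mathcal V)=t\delta$ and $h(x)=t(1-t)\delta^2$. Hence $\operatorname{dist}(x,\mathcal V)\le(2/\delta)h(x)$, with equality at the midpoint.

In [1, Theorem 2(a)], two-point sets with small $\delta$ serve to rule out a constant that is valid for all CM sets. It turns out that close pairs of points are the only obstacle.

### 3.2 An Error Bound for General CM Sets

**Lemma 1.** *Let $x=\sum_{i=1}^k\theta_iv_i$ be a convex combination of points of $\mathcal V$, with $\|v_i-v_j\|\ge\delta>0$ for all $i\ne j$. Then*

$$\operatorname{dist}(x,\mathcal V)\le\frac2\delta\,h(x).$$

*Proof of Lemma 1:* We have

$$\operatorname{dist}(x,\mathcal V)\le\sum_i\theta_i\|v_i-x\|\le\sum_{i,j}\theta_i\theta_j\|v_i-v_j\|\le\frac1\delta\sum_{i,j}\theta_i\theta_j\|v_i-v_j\|^2=\frac2\delta\,(C-\|x\|^2).$$

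The second step is the triangle inequality, the third holds because each $\|v_i-v_j\|$ is zero or at least $\delta$, and the last uses $\|v_i-v_j\|^2=2C-2\langle v_i,v_j\rangle$. ∎

### 3.3 Error Bounds for Specific CM Sets

For the sets in Theorem 1(a), we claim that

$$\operatorname{dist}(x,\mathcal V)\le\nu\,h(x),\qquad\forall x\in\operatorname{conv}(\mathcal V). \tag{3}$$

For Sets 1–8, it suffices to read off $\delta$ in Lemma 1.

- *Binary vectors (Set 1):* Distinct points differ by $2$ in some component, so $\delta=2$.
- *MPSK symbols (Set 2):* The shortest chord has length $\delta=2\sin(\pi/m)$.
- *Unit sphere and semi-orthogonal matrices (Sets 3–4):* Any $X\in\operatorname{conv}(\mathcal S^{n,r})$ has $\sigma_1(X)\le1$, since $\sigma_1$ is a norm. Its thin singular value decomposition $X=U\operatorname{Diag}(\sigma)W^\top$ therefore has $\sigma\in[-1,1]^r=\operatorname{conv}(\{-1,1\}^r)$. The linear isometry $s\mapsto U\operatorname{Diag}(s)W^\top$ maps $\{-1,1\}^r$ into $\mathcal S^{n,r}$, so Lemma 1 applies with $\delta=2$. The sphere is the case $r=1$.
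- *Zero-one sets (Sets 5–8):* All points of the set have the same number of ones. Distinct points thus differ in at least two entries, and we can take $\delta=\sqrt2$.
- *Cartesian products (Set 10):* Each block $x_i$ of $x\in\operatorname{conv}(\mathcal V)$ lies in $\operatorname{conv}(\mathcal V_i)$. Hence $\operatorname{dist}(x,\mathcal V)\le\sum_i\operatorname{dist}(x_i,\mathcal V_i)\le(\max_i\nu_i)\,h(x)$.

### 3.4 An Error Bound for Non-Negative Semi-Orthogonal Matrices

**Lemma 2.** *Every $X\in\mathcal B_+^{n,r}$ satisfies $\operatorname{dist}(X,\mathcal S_+^{n,r})^2\le5\,(r-\|X\|^2)$.*

*Proof of Lemma 2:* Write $h=r-\|X\|^2$. Since $\sigma_1(X)\le1$, we have $\|X\mathbf 1\|^2\le r$ and $\|x_j\|\le1$ for all $j$. We will give each row $i$ a label $l_i\in\{1,\dots,r\}$ and track the weight $w=\sum_i x_{i,l_i}^2$.

*Step 1:* Label each row by the position of a largest entry. A non-negative vector $a$ with largest entry $a_l$ satisfies

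$$(\mathbf 1^\top a)^2\ge\|a\|^2+2a_l\sum_{j\ne l}a_j\ge3\|a\|^2-2a_l^2.$$

Summing over the rows gives $r\ge\|X\mathbf 1\|^2\ge3(r-h)-2w$, that is, $w\ge r-3h/2$.

*Step 2:* Let $k$ be the number of unused labels. Each used label contributes at most $1$ to $w$, so $k\le r-w\le3h/2$. As long as a label is unused, another label occurs on at least two rows, because $n\ge r$. Give one of those rows the unused label. This lowers $w$ by at most $1$. After $k$ such changes, every label is used and $w\ge r-3h$.

*Step 3:* Obtain $z_j$ from $x_j$ by zeroing the rows not labeled $j$. Let $y_j=z_j/\|z_j\|$; if $z_j=0$, let $y_j=e_i$ for a row $i$ labeled $j$. These are non-negative vectors of norm $1$ with disjoint supports, so $Y=[y_1,\dots,y_r]\in\mathcal S_+^{n,r}$. Moreover, $\langle X,Y\rangle=\sum_j\|z_j\|\ge\sum_j\|z_j\|^2=w$. Therefore

$$\|X-Y\|^2\le(r-h)+r-2(r-3h)=5h.\qquad∎$$

### 3.5 From the Error Bounds to the Theorem

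*Proof of Theorem 1:* Both problems have optimal solutions by compactness. Let $x^\star$ solve (1), let $\hat x$ solve (2), let $x'\in\mathcal V$ be nearest to $\hat x$, and put $d=\|\hat x-x'\|$. Optimality and Lipschitz continuity give

$$f(\hat x)\le f(\hat x)+\lambda h(\hat x)\le f(x^\star)\le f(x')\le f(\hat x)+Kd. \tag{4}$$

In particular, $h(\hat x)\le Kd/\lambda$.

For (a), the bound (3) yields $d\le(K\nu/\lambda)d$, so $d=0$. Thus $\hat x\in\mathcal V$, and equality holds throughout (4). It follows that $\hat x$ solves (1) and that $x^\star$ solves (2).

For (b), Lemma 2 yields $d^2\le5Kd/\lambda$, so $d\le5K/\lambda$. Substituting this into (4) gives the remaining inequalities. ∎

### 3.6 Further Remarks

Averaging also recovers the smooth counterpart of the theorem, [1, Theorem 1]. Let $\mathcal V$ be any non-empty closed CM set, and let $f$ have $L$-Lipschitz continuous gradient on $\operatorname{conv}(\mathcal V)$. For a convex combination $x=\sum_i\theta_iv_i$ of points of $\mathcal V$, the descent lemma gives

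$$f(x^\star)\le f(v_i)\le f(x)+\langle\nabla f(x),v_i-x\rangle+\tfrac L2\|v_i-x\|^2.$$

Average these inequalities using $\sum_i\theta_i\|v_i-x\|^2=h(x)$, the identity behind [1, Theorem 2(b)]. The result is $f(x^\star)\le f(x)+(L/2)h(x)$. The same identity shows that $h(x)>0$ for $x\notin\mathcal V$. Hence (1) and (2) have the same optimal solutions when $\lambda>L/2$.

## 4 Conclusion

The exact penalization theorem for EXPP reduces to two facts.

1. A convex combination of $\delta$-separated points of a CM set lies within $(2/\delta)(C-\|x\|^2)$ of the set. This accounts for all the exact cases, and it applies to every finite CM set.
2. A matrix $X\in\mathcal B_+^{n,r}$ can be rounded to a non-negative semi-orthogonal matrix with squared error at most $5(r-\|X\|^2)$. This accounts for the inexact case. We do not claim that the constant $5$ is optimal.

## Appendix

### A Sharpness of the Thresholds

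Suppose that $z\in\operatorname{conv}(\mathcal V)\setminus\mathcal V$ attains equality in (3), and let $f(x)=K\|x-z\|$. Problem (1) has optimal value $K\nu h(z)$, while $z$ has objective value $\lambda h(z)$ in (2). The two solution sets therefore differ whenever $\lambda\le K\nu$.

Let $\mathcal V$ be finite with at least two points and minimum distance $\delta$, and let $z$ be the midpoint of a closest pair. The triangle inequality gives $\operatorname{dist}(z,\mathcal V)=\delta/2$, while $h(z)=\delta^2/4$. Thus $\nu=2/\delta$ is optimal. For $\mathcal S^{n,r}$, the matrix $Z=[e_1,\dots,e_{r-1},0]$ has $\operatorname{dist}(Z,\mathcal S^{n,r})=h(Z)=1$, so $\nu=1$ is optimal.

### B The Factor in Theorem 1(b) Must Exceed One

Take $n=r=2$, $K=\lambda=1$, and $f(X)=\|X-Z\|$, where

$$Z=\frac1{\sqrt2}\begin{bmatrix}1&1\\0&0\end{bmatrix}\in\mathcal B_+^{2,2}.$$

Let $q$ satisfy $\|q\|=1$ and $Zq=0$. Every $X\in\mathcal B_+^{2,2}$ has $f(X)\ge\|Xq\|\ge\sigma_2(X)$ and $h(X)\ge1-\sigma_2(X)^2$. Hence $f(X)+h(X)\ge1=f(Z)+h(Z)$, and $Z$ solves (2). However, $\mathcal S_+^{2,2}$ consists of the two permutation matrices, so $\operatorname{dist}(Z,\mathcal S_+^{2,2})=(3-\sqrt2)^{1/2}>K/\lambda$.

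### C The Intermediate Error Bounds

On the way to its theorem, [1] obtains error bounds involving the $\ell_1$ norm, the nuclear norm, and the sum $s_\kappa(x)$ of the $\kappa$ largest components of $x$. These also follow from separation. Let $x$ be as in Lemma 1. Suppose that $\|y\|^2=C$ and that each $\|v_i-y\|$ is zero or at least $\delta$. Then

$$\|x-y\|\le\sum_i\theta_i\|v_i-y\|\le\frac1\delta\sum_i\theta_i\|v_i-y\|^2=\frac2\delta\,(C-\langle x,y\rangle). \tag{5}$$

Choose $y$ as a sign vector of $x$ for Set 1, as $UW^\top$ for Sets 3–4, and as the indicator of $\kappa$ largest components for Sets 5–6 (with $\kappa=1$ for Set 5). The distance to $\mathcal V$ is then at most $n-\sum_i|x_i|$, $r-\sum_i\sigma_i(X)$ and $\sqrt2(\kappa-s_\kappa(x))$, respectively.

For Sets 7–8, let column $j$ of $Y$ indicate $\kappa_j$ largest components of $x_j$ (with $\kappa_j=1$ for Set 7). This $Y$ may be infeasible, but it has as many ones as each $V_i$, so (5) holds with $\delta=\sqrt2$. Consequently,

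$$\operatorname{dist}(X,\mathcal V)\le\|X-Y\|+\sum_i\theta_i\|V_i-Y\|\le2\sqrt2\sum_j\big(\kappa_j-s_{\kappa_j}(x_j)\big).$$

On $\operatorname{conv}(\mathcal V)$, each of these bounds is at least as strong as its counterpart in [1].
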